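# The Threshold of Non-Adaptive Group Testing Is Not Computable from a Count-Dependent Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of $k=\lfloor p^\theta\rfloor$ defectives among $p$ items from non-adaptive tests, where a test containing $v$ defectives is positive with probability $W(v)$. For every rational $\theta\in(0,1)$, we show that the optimal coefficient of $k\log p$ over all measurement matrices cannot be computed from $W$ to a requested accuracy. This holds even if $W$ is monotone, rational and eventually constant. From any Turing machine we construct such a $W$ and numbers $\tau_1<\tau_2$, whose gap depends on the machine. If the machine halts, then $\tau_1k\log p$ tests give vanishing error probability. Otherwise, every design with $\tau_2k\log p$ tests has error probability tending to one. Hence no computably enumerable family of converse bounds is tight for all of these noise models. The proof starts from the undecidability theorem that refuted the Aldous–Lyons conjecture.

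## I. Introduction

In group testing, a few defective items must be found among $p$ items by testing pools [2]. Much of the theory seeks a formula for the least number of tests, obtained by matching a good design with a converse bound valid for all designs. This paper shows that no computable formula covers general noise.

Fix a rational $\theta\in(0,1)$, and let the defective set $S$ be uniform over the subsets of $\{1,\dots,p\}$ of size $k=\lfloor p^\theta\rfloor$. A design is a matrix $\mathbf X\in\{0,1\}^{n\times p}$. Test $t$ contains $V_t=\sum_{i\in S}X_{ti}$ defectives. Given $S$, the binary outcomes are independent, with
$$\mathbb P[Y_t=1\mid S]=W(V_t).\tag{1}$$
Let $P_e(\mathbf X)$ be the probability that the best decoder fails to output $S$.

We call $W$ a *finite monotone model* if it is non-constant and is specified by rationals $0<W(0)\le\dots\le W(v_0)<1$, with $W(v)=W(v_0)$ for $v>v_0$. It does not depend on $p$. Its threshold is
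$$\tau^*(W)=\inf\{\tau:\ P_e(\mathbf X)\to0\text{ for some matrices with }n\le\tau k\log p\}.\tag{2}$$
This is finite. With i.i.d. Bernoulli$(1/k)$ entries, the fraction of positive outcomes among an item's tests reveals its status once $\tau$ is large.

Scarlett and Cevher [1] sought converse bounds for (1) that hold for arbitrary matrices and match achievability bounds. Their bounds are explicit optimizations of mutual informations. The closest other results are the following.

- For bounded $k$, single-letter thresholds go back to Malyutov [3].
- For noiseless tests and all $\theta$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [4] found the threshold over all designs. Their converse uses the FKG inequality.
- When the noiseless outcome passes through a binary channel, exact thresholds for specific random designs are given in [5], [6].
- For general monotone $W$, Cheng, Jaggi and Zhou [7] give order-wise upper and lower bounds.
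- For threshold tests, van der Hofstad, Müller and Riddlesden [8] conjecture that the constant-column formula holds for all designs. They identify the failure of FKG as the obstacle. A converse for a broader class of designs appears in [9].
- Capacities are known to be uncomputable for channels with memory [10] and for communication networks [11]. Model (1) has neither memory nor interaction, and we know of no earlier uncomputability result for it.

### A. Contributions

We reduce the halting problem to approximating $\tau^*(W)$ for finite monotone models. The reduction consists of an achievability bound and a strong converse for arbitrary matrices.

The idea is as follows. When each test is weakly informative, the exponent for misclassifying an item has a second-order expansion. The first-order term depends only on pool sizes. The second-order term is a sum of pair interactions, which depend on the overlaps of the pools. We choose $W$ so that the first term selects finitely many pool sizes and the second imposes prescribed rules on their overlaps. These rules encode the subgroup tests of Bowen, Chapman, Lubotzky and Vidick [12], [13], whose undecidability we use as a black box.

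### B. Notation

Logarithms are natural, $[x]^+=\max\{x,0\}$, and $N_\nu$ is Poisson with mean $\nu$. We set $q=k/p$ and $\ell=\log\frac{1-q}{q}$. The number of defectives other than $i$ in test $t$ is $V_t^{-i}$.

The construction has a small parameter $\epsilon$, chosen last. Constants in $O(\cdot)$ are computable from $\theta$ and the data in Lemmas 1 and 2. They do not depend on $\epsilon$, $p$, the matrix, or the size of the configuration in Lemma 1(a). Thus "small $\epsilon$" always means "below a computable bound". Outside Appendix B, the symbols $o(\cdot)$, $\omega(\cdot)$ and $\Omega(\cdot)$ refer to $p\to\infty$ with all parameters fixed.

## II. Uncomputability of the Threshold

**Theorem 1.** *Fix a rational $\theta\in(0,1)$. There is an algorithm that maps a Turing machine $\mathsf M$ to a finite monotone model $W$ and rationals $0<\tau_1<\tau_2$ such that:*

1. *If $\mathsf M$ halts, some sequence of matrices with $n\le\tau_1k\log p$ has $P_e(\mathbf X)\to0$.*
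2. *If $\mathsf M$ does not halt, every sequence of matrices with $n\le\tau_2k\log p$ has $P_e(\mathbf X)\to1$.*

**Corollary 1.** *Fix a rational $\theta\in(0,1)$, and let $W$ range over finite monotone models.*

*(a) No algorithm approximates $\tau^*(W)$, given $W$ and a requested accuracy.*

*(b) Suppose an algorithm lists pairs $(W,\tau)$ with $\tau$ rational and $\tau\le\tau^*(W)$. Then for some $W$, the supremum of the listed bounds is strictly below $\tau^*(W)$.*

*Proof.* Accuracy $(\tau_2-\tau_1)/3$ would decide halting. If (b) failed, then $\mathsf M$ would run forever exactly when a bound above $\tau_1$ is listed for its model. Non-halting machines could then be enumerated. ∎

**Remark 1.** Part (b) covers any computable single-letter bound and any effective hierarchy of multi-letter bounds. It also covers all bounds provable in a fixed sound, recursively axiomatized theory. Since the error probability in Theorem 1 tends to $0$ or $1$, the corollary holds at any fixed target error probability in $(0,1)$.

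**Remark 2.** The ratio $\tau_2/\tau_1$ depends on $\mathsf M$ and is close to one. We do not rule out approximation within a fixed factor, or formulas for special families of noise. Nor do we exhibit a single $W$ whose threshold is an uncomputable real.

*Proof of Theorem 1.* We construct $W$ in three steps.

*Step 1 (From Machines to Set Systems).* We use the following result, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [14].

**Proposition 1** ([12, Thms. 7.3, 7.4], [13, Thm. 1.1]). *From $\mathsf M$ one can compute a finitely generated free group, a ball $\mathbb B$ of radius at least one about its identity $1$, a family $\mathcal A$ of subsets of $\mathbb B$, and a rational $\lambda\in(0,1]$ with the following property. In an action of the group, say that a point $z$ passes if $\{w\in\mathbb B:wz=z\}\in\mathcal A$. If $\mathsf M$ halts, all points pass in some action on a non-empty finite set. Otherwise, at least a fraction $\lambda$ of the points fail in every finite action.*

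In the language of [12], $\mathcal A$ consists of the subsets that pass every challenge of positive probability.

Let $C=|\mathbb B|^2$, and call $1,\dots,C$ *colors*. Below, $\sigma$ ranges over the generators and their inverses. A *pattern* is a map $b:\mathbb B\to\{1,\dots,C\}$ such that

- $\{w:b(w)=b(1)\}\in\mathcal A$;
- $b(\sigma w)=b(\sigma)$ whenever $b(w)=b(1)$ and $\sigma w\in\mathbb B$.

Its *root color* is $b(1)$. A set $D\subseteq b(\mathbb B)\cap b'(\mathbb B)$ is *compatible* with patterns $b,b'$ if

- $D=\emptyset$ when $b(1)=b'(1)$;
- $b(w)=b'(1)\in D$ and $\sigma w\in\mathbb B$ imply $b(\sigma w)=b'(\sigma)\in D$, and likewise with $b,b'$ exchanged.

A *type* is a color or a pattern. Define weights
$$\omega_c=20C^2\big((C+1)^{C+1}+(C+1)^c\big),\qquad \omega_D=\sum_{c\in D}\omega_c,\qquad \omega_b=\omega_{b(\mathbb B)}.\tag{3}$$
A *configuration* is a finite indexed family of sets in a measure space. Each set has a type $a$ and a size in $(\omega_a,\omega_a+1)$. Consider two of the sets, with an intersection of size $x$.

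- They form a *bond* if their types are a pattern $b$ and a color $c\in b(\mathbb B)$, and $x>\omega_c-1$. Its reward is $r=\omega_c+\mathbf 1\{c=b(1)\}$.
- They form a *conflict* if both types are colors or both are patterns, and $d(x)\ge1$. Here $d(x)=x$ for colors, and $d(x)=\min_D|x-\omega_D|$ over compatible $D$ for patterns.

Put $e_c=1$, $e_b=\omega_b$ and $\Pi=2C(\omega_C+2)+2$. The *energy* of a configuration with types $a(t)$ is
$$\mathcal E=\sum_te_{a(t)}-\sum_{\text{bonds}}r+\Pi\cdot\#\text{conflicts}.\tag{4}$$
For distinct types we also use a continuous version of the pair energy:
$$U_{aa'}(x)=\begin{cases}-r\,[1-|x-\omega_c|]^+&\text{if }\{a,a'\}=\{b,c\},\ c\in b(\mathbb B),\\ \Pi\min\{1,[2d(x)-1]^+\}&\text{for two colors or two patterns},\\0&\text{otherwise.}\end{cases}\tag{5}$$
It vanishes on $[0,\frac12]$, equals $\Pi$ on conflicts, is at least $-r$ on bonds, and is non-negative off bonds. Set
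$$\gamma=\frac{\lambda}{(2C+3)(C+1)},\qquad\zeta=\frac{\gamma}{16C^2}.$$

**Lemma 1** (Appendix A). *(a) Suppose $\mathsf M$ halts, and prescribe a size in $(\omega_a,\omega_a+1)$ for each type $a$. There is a non-empty configuration with these sizes in which sets of equal type are disjoint, each element lies in at most $C+1$ sets, each set meets at most $C^2$ others, and*
$$\sum_te_{a(t)}+\sum_{\text{intersecting }\{t,t'\}}U_{a(t)a(t')}(x_{tt'})=0.\tag{6}$$
*(b) If $\mathsf M$ does not halt, every configuration satisfies*
$$\mathcal E\ge\gamma\,(\#\text{sets}+\#\text{bonds}+\#\text{conflicts}).\tag{7}$$

*Step 2 (From Energies to Covariances).* For a finitely supported $g:\{0,1,\dots\}\to[0,1]$ and an integer $h\ge0$, let
$$G(\nu)=\mathbb Eg(N_\nu),\qquad F(h,\nu)=\nu\,\mathbb Eg(h+N_\nu).$$
Let $K(\nu,\nu',\mu)=\operatorname{Cov}(g(N),g(N'))$, where $N,N'$ are the counts of a Poisson process in sets of measures $\nu,\nu'$ whose intersection has measure $\mu$.

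**Lemma 2** (Appendix B). *One can compute such a $g$, positive numbers $\Lambda,\xi,E_0$ and $\delta<\frac12$, and disjoint intervals $I_a\subset(\omega_a,\omega_a+1)$ with the following properties. Call $\nu$ efficient if $F(0,\nu)\ge1-\delta$.*

- **(P1)** *$F\le1$ everywhere, and $F(h,\nu)<1-\delta$ for $h\ge1$. Each efficient $\nu$ lies in some $\Lambda I_a$, and we call $a$ its type. For each type there is a $\nu_a$ of that type with $F(0,\nu_a)=1$.*
- **(P2)** *Each efficient $\nu$ has $G'(\nu)<-\delta$ and $\nu(\mathbb E\sqrt{g(N_\nu)})^2>1-\theta$.*
- **(P3)** *Each efficient $\nu$ of type $a$ has $|\nu K(\nu,\nu,\nu)/\xi-E_0-e_a|<\zeta$.*
- **(P4)** *Let $\nu,\nu'$ be efficient of types $a,a'$, let $0\le\mu=\Lambda x\le\min\{\nu,\nu'\}$, and write $K=K(\nu,\nu',\mu)$. Then $K\ge0$ unless $(a,a',x)$ describes a bond. If $a\ne a'$, then $|2\mu K/\xi-U_{aa'}(x)|<\zeta$. If $a=a'$ and $x\ge1$, then $2\mu K/\xi>\Pi$.*

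Every efficient $\nu$ is at most $\bar\nu=\Lambda(\max_a\omega_a+1)$.

*Step 3 (The Noise Model).* Let $\rho=1/(1+\sqrt\theta)$, and for $u\in[0,1]$ let
$$\psi_u(v)=-\log\big[W(v)^{1-u}W(v+1)^u+(1-W(v))^{1-u}(1-W(v+1))^u\big].$$
Choose $v_0$ with $g(v)=0$ for $v\ge v_0$. Starting from $W(0)=\frac12$, successively choose rationals $W(v+1)\ge W(v)$ such that
$$|\psi_\rho(v)-\epsilon g(v)|\le\epsilon^3\qquad(v<v_0).\tag{8}$$
Keep $W$ constant from $v_0$ on. For small $\epsilon$ this is possible with $W=\frac12+O(\sqrt\epsilon)$, and gives a finite monotone model.

The quantity $-\partial_u^2\psi_u(v)$ is the squared difference of the log-odds of $W(v+1)$ and $W(v)$, multiplied by a Bernoulli variance $\frac14+O(\epsilon)$. Since $\psi_0=\psi_1=0$, it follows that
$$\psi_u(v)=\Big(\frac{u(1-u)}{\rho(1-\rho)}+O(\epsilon)\Big)\psi_\rho(v),\tag{9}$$
$$W(v+1)-W(v)=\sqrt{\frac{\epsilon g(v)}{2\rho(1-\rho)}}+O(\epsilon^{3/2}).\tag{10}$$
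Estimate (9) also holds after one or two differentiations in $u$. Finally, define
$$\Gamma(y)=\epsilon-\tfrac12\epsilon^2\xi(E_0+y\gamma),\qquad\tau(y)=\sqrt\theta/\Gamma(y).\tag{11}$$
Take a rational $\epsilon$ small enough for Theorems 2 and 3 below, and rationals $\tau(\frac14)<\tau_1<\tau_2<\tau(\frac12)$. Those theorems give the two claims. ∎

## III. Achievability When $\mathsf M$ Halts

**Theorem 2.** *Suppose $\mathsf M$ halts and $\epsilon$ is small. For the model $W$ of Section II, there are matrices with $n\le\tau(\frac14)k\log p$ and $P_e(\mathbf X)\to0$.*

*Proof.* As in [4], [6], we recover $S$ approximately and then correct each item locally. Write $\tau=\tau(\frac14)$.

*Step 1 (Design).* Take the configuration of Lemma 1(a) with sizes $\nu_a/\Lambda$, and multiply the measure by $\Lambda$. Its $m$ sets have sizes $\nu_t$ and overlaps $\mu_{tt'}$. By (6), (P3) and (P4),
$$\sum_{t,t'}\mu_{tt'}K(\nu_t,\nu_{t'},\mu_{tt'})\le\xi m(E_0+\gamma/8),\tag{12}$$
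where the sum is over ordered pairs, including $t=t'$. The sets partition their union into cells $z$. These have sizes $\mu_z$, with total $\bar\mu\le m\bar\nu$.

The design has $T$ rounds, each with $\lceil k/\bar\mu\rceil$ copies of the configuration. Each set in each copy is a test. Fix an integer $f$ with $(1-1/f)(1+\sqrt\theta)^2>1$. Let $T$ be the largest multiple of $f$ for which $n\le\tau k\log p$, so $T=O(\epsilon^{-1}\log p)$. The rounds in a residue class modulo $f$ form a *fold*.

Divide $\mathbb R/\mathbb Z$ into arcs of lengths $\mu_z/\bar\mu$, and give each item an independent uniform shift. In round $j$, an item's cell is determined by the arc containing its shift plus $j/T$. Its copy is chosen uniformly and independently. Every item then occupies cell $z$ in $(\tau\mu_z/m+o(1))\log p$ rounds, and these are asymptotically equally divided among the folds.

With probability $1-o(1)$, each cell receives $(1+o(1))k\mu_z/\bar\mu$ defectives in every round. Condition on $S$ and on shifts with this property. The rounds are now independent. In the copy containing a given item, the numbers of other defectives in the cells converge in total variation to independent Poisson variables with means $\mu_z$, uniformly over items and rounds.

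*Step 2 (Ideal Scores).* Let
$$L_i=\sum_{t\ni i}\log\frac{\mathbb P[Y_t\mid V_t=V_t^{-i}+1]}{\mathbb P[Y_t\mid V_t=V_t^{-i}]},\qquad\Psi_i=\sum_{t\ni i}\psi_\rho(V_t^{-i}).\tag{13}$$
An item lies in at most $C+1$ tests per round. Expanding each round's contribution to second order, and using (8) and $\nu_tG(\nu_t)=1$, gives
$$-\log\mathbb Ee^{-\Psi_i}=\frac{\tau\log p}{m}\Big(\epsilon m-\frac{\epsilon^2}2\sum_{t,t'}\mu_{tt'}K(\nu_t,\nu_{t'},\mu_{tt'})+O(\epsilon^3m)+o(1)\Big).$$
By (11) and (12), $\mathbb Ee^{-\Psi_i}\le p^{-\sqrt\theta-2s}$ for some $s>0$.

This expectation equals $\mathbb Ee^{\rho L_i}$ if $i\notin S$, and $\mathbb Ee^{-(1-\rho)L_i}$ if $i\in S$. Both $pe^{-\rho\ell}$ and $ke^{(1-\rho)\ell}$ are $p^{\sqrt\theta+o(1)}$. Markov's inequality and a union bound therefore give, with probability $1-o(1)$,
$$L_i>\ell+s\log p\ \text{ for all }i\in S,\qquad L_i<\ell-s\log p\ \text{ for all }i\notin S.\tag{14}$$

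*Step 3 (Approximate Recovery).* Fix a fold, and use only the tests outside it. Put $\Delta_t=\mathbb E[W(N_{\nu_t}+1)-W(N_{\nu_t})]=O(\sqrt\epsilon)$, and define
$$Z_i=4\sum_{t\ni i}\Delta_t\big(Y_t-\mathbb EW(N_{\nu_t})\big),\qquad D_i=2\sum_{t\ni i}\Delta_t^2.$$
By (10), (P2) and $\sqrt\theta/(\rho(1-\rho))=(1+\sqrt\theta)^2$,
$$D_i\ge\big(1-1/f-O(\epsilon)\big)(1+\sqrt\theta)^2(1-\theta)\log p.$$
Accept $i$ if $Z_i\ge2D_i-\sqrt\epsilon\log p$. A defective has $\mathbb EZ_i=2D_i+o(\log p)$, so Chebyshev's inequality shows that it is accepted with probability $1-o(1)$.

Within a round, outcomes have variances $\frac14+O(\epsilon)$ and covariances $O(\epsilon)$. For a non-defective, this gives $\log\mathbb Ee^{Z_i}=D_i+O(\epsilon^{3/2}T)+o(\log p)$. It is therefore accepted with probability at most $e^{-D_i+O(\sqrt\epsilon)\log p}=o(q)$. Hence the accepted set misclassifies $o(k)$ items with probability $1-o(1)$.

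*Step 4 (Correction).* Compute $L_i$ with each $V_t^{-i}$ estimated from the set obtained without the fold of $t$. That set is independent of the copies chosen in the fold. Given the set, the copy of $i$ contains another misclassified item with probability $o(1)$, independently over the rounds of the fold.

For fixed $s'>0$, the probability of $s'\log p$ such rounds is thus at most $2^To(1)^{s'\log p}=p^{-\omega(1)}$. Each such round changes the score by $O(1)$. So, with probability $1-o(1)$, all computed scores are within $s\log p$ of the ideal ones. By (14), thresholding them at $\ell$ recovers $S$. Some realization of the design does at least as well as the average. ∎

## IV. Strong Converse When $\mathsf M$ Does Not Halt

**Theorem 3.** *Suppose $\mathsf M$ does not halt and $\epsilon$ is small. For the model $W$ of Section II, every sequence of matrices with $n\le\tau(\frac12)k\log p$ has $P_e(\mathbf X)\to1$.*

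**Remark 3.** Nothing is assumed about row weights, column weights or overlaps. The expansion in Section III is therefore unavailable, and we replace it by an explicit change of measure.

*Proof.* By adding empty tests, assume $n=\lfloor\tau(\frac12)k\log p\rfloor$.

*Step 1 (Reductions).* Until Step 5, let the items have i.i.d. Bernoulli$(q)$ statuses $\chi_j$. Since $\mathbb P[|S|=k]\ge1/(p+1)$, probabilities under the uniform prior are at most $p+1$ times larger.

With probability $1-p^{-\omega(1)}$, every test with more than $q^{-1}\log^2p$ items has at least $v_0$ defectives. The decoder can simulate such tests, so we replace them by empty ones. Call an item *heavy* if it lies in more than $\log^4p$ tests, and *light* otherwise. Counting incidences shows that $o(p)$ items are heavy.

Fix the heavy statuses arbitrarily; all estimates will be uniform in them. Let $P$ be the law of the light statuses. Test $t$ has $h_t$ heavy defectives and a set $A_t$ of light items. Put $\nu_t=q|A_t|$.

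Call $t$ *efficient* if $F(h_t,\nu_t)\ge1-\delta$, which forces $h_t=0$. Let $n_0$ be the number of efficient tests. Of these, $m_i$ contain $i$, and $m_{ij}$ contain both $i$ and $j$. From now on, $i$ and $j$ denote light items.

*Step 2 (Change of Measure).* We construct laws $Q_i$ for the light statuses other than $\chi_i$. With $R_i=\log(dQ_i/dP)$ and $\Phi_i=\mathbb E_{Q_i}[\Psi_i+R_i]$, they will satisfy
$$q\sum_i\Phi_i\le\big(\Gamma(\tfrac34)+o(1)\big)n,\tag{15}$$
$$\Phi_i\ge\frac{\epsilon m_i}{4\bar\nu},\qquad\log\mathbb E_{Q_i}e^{R_i}=O(\epsilon^2m_i).\tag{16}$$

Under $Q_i$, statuses are drawn in order, and $\chi_j=1$ with conditional probability $q(1-\epsilon d_{ij})$. Here $d_{ij}$ depends on earlier statuses, vanishes if $m_{ij}=0$, and has absolute value at most a constant $\bar d\ge1$. Multiplying the conditional likelihood ratios gives
$$\mathbb E_{Q_i}R_i\le\big(\tfrac12+O(\epsilon)\big)\epsilon^2q\sum_j\mathbb E_{Q_i}d_{ij}^2,\qquad\log\mathbb E_{Q_i}e^{R_i}\le2\epsilon^2\bar d^2\bar\nu m_i.\tag{17}$$

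Couple $P$ and $Q_i$ using one uniform variable per item. The two values of $g(V_t^{-i})$ can differ only if some item of $A_t$ has its variable within $q\epsilon\bar d$ of $q$, and fewer than $v_0$ others have theirs below $q/2$. This has probability at most $2\epsilon\bar d\nu_te^{v_0+1-\nu_t/4}$. Since efficient tests have $G(\nu_t)\ge1/(2\bar\nu)$, this and (17) prove (16).

Also $Q_i[V_t^{-i}<v_0]\le e^{v_0+1-\nu_t/4}$. By (8) and Poisson approximation, the contribution of any test to (15) is therefore
$$q\sum_{i\in A_t}\mathbb E_{Q_i}\psi_\rho(V_t^{-i})\le\epsilon F(h_t,\nu_t)+C_0\epsilon^2\bar d+o(1),\tag{18}$$
where $C_0$ depends only on $v_0$. For inefficient tests this is at most $\Gamma(\frac34)$. It remains to bound the efficient tests together with the terms $\mathbb E_{Q_i}R_i$.

Choose $\kappa>0$ and then an integer $J$ such that
$$\kappa\big(C_0+\xi(E_0+\gamma)\big)\le\frac{\xi^2\zeta\gamma}{128},\qquad J\delta^2\kappa\ge8\xi(E_0+\gamma).$$
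For efficient $t$, let $B_t(M)=q^2\#\{(i,j)\in A_t^2:i\ne j,\ m_{ij}>M\}$.

**Case 1: $M\sum_tB_t(M)>\kappa n_0$ for all $M\in\{1,2,4,\dots,2^{J-1}\}$.** Summing over $M$ gives
$$\Sigma:=q^2\sum_{i\ne j}m_{ij}\min\{m_{ij},2^J\}\ge J\kappa n_0/2.$$
Take $d_{ij}=-\frac\delta2\min\{m_{ij},2^J\}$. For efficient $t$, the count $V_t^{-i}$ under $Q_i$ is asymptotically Poisson with mean $\nu_t+\epsilon q\sum_{j\in A_t\setminus\{i\}}|d_{ij}|$. Since $G'(\nu_t)<-\delta$, the efficient tests contribute at most
$$\epsilon n_0-\tfrac12\epsilon^2\delta^2\Sigma+O(\epsilon^3n_0).$$
By (17), $q\sum_i\mathbb E_{Q_i}R_i\le\frac14\epsilon^2\delta^2\Sigma$. The choice of $J$ now gives (15).

**Case 2: $M\sum_tB_t(M)\le\kappa n_0$ for some such $M$.** Call an efficient test *good* if $B_t(M)\le\xi\zeta/4$, and let $n_1$ count the good tests. We will have $\bar d=M$.

At most $4\kappa n_0/(M\xi\zeta)$ efficient tests are not good. By (18) and the choice of $\kappa$, they contribute at most
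$$\Gamma(\tfrac78)(n_0-n_1)+\epsilon^2\xi\gamma n_0/32+o(n).\tag{19}$$

Let $\mathcal L_i=\{j\ne i:m_{ij}\le M\}$ and
$$f_i=\mathbb E_P\Big[\sum_{\text{good }t\ni i}g(V_t^{-i})\ \Big|\ \chi_j,\ j\in\mathcal L_i\Big].$$
Define $d_{ij}$ by the Doob martingale decomposition $f_i-\mathbb E_Pf_i=\sum_{j\in\mathcal L_i}(\chi_j-q)d_{ij}$, and set $d_{ij}=0$ outside $\mathcal L_i$.

Each good test containing $i$ and $j$ adds to $d_{ij}$ a term in $[-1,1]$ that depends only on items of that test. So $|d_{ij}|\le M$, and $d_{ij}$ depends on at most $M\bar\nu/q$ items. The coupling then gives $\mathbb E_{Q_i}d_{ij}^2=\mathbb E_Pd_{ij}^2+O(\epsilon)$. Moreover,
$$\mathbb E_{Q_i}f_i=\mathbb E_Pf_i-\epsilon q\sum_j\mathbb E_{Q_i}d_{ij}^2,\qquad\operatorname{Var}_Pf_i\le q\sum_j\mathbb E_Pd_{ij}^2.$$
Under $Q_i$, the statuses outside $\mathcal L_i$ keep their law and are independent of the rest. Also $q^2\sum_{i\ne j}m_{ij}\le\bar\nu^2n_0$. Hence the good tests and the terms $\mathbb E_{Q_i}R_i$ together contribute at most
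$$\epsilon n_1-\tfrac12\epsilon^2q\sum_i\operatorname{Var}_Pf_i+O(\epsilon^3n_0).\tag{20}$$

To bound the variance, let $\mu_{tt'}=q|A_t\cap A_{t'}|$ and $\mu^i_{tt'}=q|A_t\cap A_{t'}\cap\mathcal L_i|$. The covariance of two conditional expectations is obtained by drawing the items outside $\mathcal L_i$ independently for the two tests. Poisson approximation has error $O(q)$ per covariance, so
$$q\sum_i\operatorname{Var}_Pf_i=\sum_{\text{good }t,t'}\widetilde K_{tt'}+o(n),\qquad\widetilde K_{tt'}=q\sum_{i\in A_t\cap A_{t'}}K(\nu_t,\nu_{t'},\mu^i_{tt'}).$$
We have $\partial_\mu K=\mathbb E[(g(N+1)-g(N))(g(N'+1)-g(N'))]\in[-1,1]$. Therefore
$$|\widetilde K_{tt'}-\mu_{tt'}K(\nu_t,\nu_{t'},\mu_{tt'})|\le B_t(M)+q\bar\nu\le\xi\zeta/2.$$

Give each item measure $q/\Lambda$. The good tests then form a configuration, and (P3) and (P4) give:

- $\widetilde K_{tt}/\xi\ge E_0+e_{a(t)}-2\zeta$;
- $2\widetilde K_{tt'}/\xi\ge-r-2\zeta$ for a bond;
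- $2\widetilde K_{tt'}/\xi\ge\Pi-2\zeta$ for a conflict;
- $\widetilde K_{tt'}\ge0$ for other pairs, since reducing an overlap cannot create a bond.

By (7),
$$\sum_{t,t'}\widetilde K_{tt'}\ge\xi(E_0+\gamma-2\zeta)n_1\ge\xi(E_0+\tfrac78\gamma)n_1.$$
Adding (19) and (20), and using $\Gamma(\frac34)-\Gamma(\frac78)=\epsilon^2\xi\gamma/16$, proves (15).

*Step 3 (A Single Defective).* Fix the statuses of all items other than $i$. We claim that if $\Psi_i\le(\sqrt\theta-s)\log p$ with $0\le s=O(\epsilon)$, then
$$\mathbb P[L_i\le\ell\mid i\in S,\text{ other statuses}]\ge p^{-\theta+s-O(\epsilon^2)}.\tag{21}$$
Let $P_0,P_1$ be the laws of the outcomes given $\chi_i=0,1$, and let $P_u\propto P_0^{1-u}P_1^u$. Put
$$\Psi(u)=\sum_{t\ni i}\psi_u(V_t^{-i}),\qquad\ell'=\ell-(\log p)^{2/3},\qquad\varphi(u)=\Psi(u)-(1-u)\ell'.$$
Under $P_u$, the score $L_i$ has mean $-\Psi'(u)$ and variance $-\Psi''(u)=O(\log p)$.

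Let $u$ maximize $\varphi$ on $[0,1]$. Since $\varphi'(0)>0$, we have $u>0$. If $u=1$, the mean under $P_1$ is at most $\ell'$, and Chebyshev's inequality gives (21). Otherwise the mean under $P_u$ is $\ell'$. Chebyshev's inequality and $dP_1/dP_u=e^{(1-u)L_i-\Psi(u)}$ then give
$$P_1[L_i\le\ell]\ge\tfrac12\exp\big(-\max\varphi-(\log p)^{2/3}\big).$$
To bound $\max\varphi$, we may scale the non-negative function $\Psi$ up until $\Psi(\rho)=(\sqrt\theta-s)\log p$. Note that
$$(1-\rho)(1-\theta)=\sqrt\theta-\theta,\qquad\frac{1-2\rho}{\rho(1-\rho)}=-\frac{1-\theta}{\sqrt\theta}.$$
With (9), these give $\varphi(\rho)=(\theta-s+o(1))\log p$, $\varphi'(\rho)=O(\epsilon)\log p$ and $\varphi''\le-\sqrt\theta\log p$. Thus $\max\varphi\le(\theta-s+O(\epsilon^2))\log p$, proving (21).

*Step 4 (Many Ambiguous Defectives).* Call a light item *ambiguous* if $i\in S$ and $L_i\le\ell$. Let $Z$ count these items, and put $\beta=\sqrt\theta\,\xi\gamma\epsilon/32$.

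By (15), the average of the non-negative numbers $\Phi_i$ is at most $(\sqrt\theta-4\beta+o(1))\log p$. So $\Omega(p)$ items have $\Phi_i\le(\sqrt\theta-3\beta)\log p$. For these items, (16) gives $\mathbb E_{Q_i}e^{R_i}\le p^{O(\epsilon)}$. Also $\mathbb E_{Q_i}[R_i]^+\le\mathbb E_{Q_i}R_i+1$. Two uses of Markov's inequality show that, with $Q_i$-probability $\Omega(1)$,
$$\Psi_i+[R_i]^+\le(\sqrt\theta-2\beta)\log p\quad\text{and}\quad[R_i]^+=O(\epsilon)\log p.$$
On this event, apply (21) with $s=2\beta+[R_i]^+/\log p$. The resulting bound is at least $e^{R_i}p^{-\theta+\beta}$. Integrating against $P$ shows that $i$ is ambiguous with probability $\Omega(qp^{-\theta+\beta})$. Hence $\mathbb EZ=\Omega(p^\beta)$.

For concentration, generate each outcome from its own uniform noise variable. The Efron–Stein inequality [15, Thm. 3.1] states that $\operatorname{Var}Z\le\sum\mathbb E([Z-Z']^+)^2$. The sum is over the independent inputs, and $Z'$ is the value after resampling that input.

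Write $i\sim j$ if $i=j$ or they share a test, and let $H=3\log^6p$. With probability $1-p^{-\omega(1)}$, every test has at most $2\log^2p$ light defectives. On that event, $\sum_{j\sim i}\chi_j\le H$ and $\sum_{j\sim i}q\le H$ for all $i$.

Resampling $\chi_j$ changes it with probability at most $\chi_j+q$. It can remove only the $a_j\le H$ ambiguous items $i\sim j$. Thus the statuses contribute at most $\sum_j(\chi_j+q)a_j^2\le2H^2Z$. The noise variables similarly contribute at most $HZ$. So $\operatorname{Var}Z\le3H^2\mathbb EZ+o(1)$, and $Z=\Omega(p^\beta)$ with probability $1-o(1)$.

Let $\mathcal F$ be the event that there are $\lceil\log^2p\rceil$ ambiguous items, no two of which share a test. Greedy selection gives $\mathbb P[\mathcal F]\to1$. This remains true after averaging over the heavy statuses.

*Step 5 (Return to the Uniform Prior).* Turn the i.i.d. set into a uniform $k$-set by adding or deleting uniformly chosen items, keeping the noise variables fixed. With probability $1-o(1)$, at most $k^{2/3}$ items change.

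The selected ambiguous items and their tests involve $O(q^{-1}\log^8p)$ items. With probability $1-o(1)$, only $O(\log^8p)$ of these are defective. So none of them changes with probability $1-o(1)$, and $\mathcal F$ has probability $1-o(1)$ under the uniform prior too.

On $\mathcal F$, deleting any subset of the selected items from $S$ multiplies its i.i.d. posterior probability by $\prod e^{\ell-L_i}\ge1$. The posterior of $S$ is therefore at most $2^{-\log^2p}$. Thus any decoder has $\mathbb P[\hat S=S,\mathcal F]\le2^{-\log^2p}$ under the i.i.d. prior. Under the uniform prior, its success probability is at most $(p+1)2^{-\log^2p}+o(1)\to0$. ∎

## V. Conclusion

For every rational $\theta\in(0,1)$, the non-adaptive exact-recovery threshold is not computable from a finite monotone noise model. In particular, the goal in [1] of explicit, tight converse bounds for arbitrary matrices cannot be met for all such models. It remains open whether some individual model has an uncomputable threshold, and whether approximation within some fixed factor is already impossible. Our argument does not address adaptive testing or $k=\Theta(p)$.

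## Appendix

### A. Proof of Lemma 1

Call sets of color type *points* and sets of pattern type *balls*.

**Part (a).** Take a finite action in which every $z$ passes. Color it greedily so that distinct $z,z'$ receive different colors whenever $z'\in\mathbb B\mathbb Bz$. At most $C$ colors are needed, and the coloring is injective on each $\mathbb Bz$. Hence $b_z(w)=\operatorname{color}(wz)$ is a pattern.

Give each $z$ its own cell, of measure $\omega_{\operatorname{color}(z)}$. This cell forms a point, and the union of the cells of $\mathbb Bz$ forms a ball of type $b_z$. Enlarge each set by a private cell to reach its prescribed size.

For $z\ne z'$, the two balls overlap in $\omega_D$, where $D$ is the set of colors of $\mathbb Bz\cap\mathbb Bz'$. This set is compatible. Equal root colors force disjointness. If $b_z(w)=b_{z'}(1)\in D$, injectivity gives $wz=z'$, so $\sigma wz=\sigma z'$ belongs to both balls whenever $\sigma w\in\mathbb B$.

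Thus $U$ vanishes on pairs of balls. The bonds of the ball of $z$ contribute $-(\omega_{b_z}+1)$, which proves (6). Each set has at most $C$ shared cells, and each cell lies in at most $C+1$ sets.

**Part (b).** Sums of the weights $\omega_c$, with repetition allowed, are multiples of $20C^2$. A sum of more than $C$ terms exceeds every $\omega_D$. A sum of at most $C$ terms determines its terms, by expansion in base $C+1$. We use two facts.

(F1) *A ball of type $b$ is bonded to at most $C$ pairwise non-conflicting points, and their weights sum to at most $\omega_b$.* For $j\le C+1$ such points, Bonferroni's inequality gives $\sum\omega_c<\omega_b+1+j+\binom j2<\omega_b+20C^2$. So $\sum\omega_c\le\omega_b$, which excludes $j=C+1$.

(F2) *Non-conflicting balls bonded to the same point have distinct root colors.* If that point has color $c$, any two of them overlap in more than $\omega_c-3\ge1$.

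Suppose there are conflicts, and take a set involved in the largest number $u\ge1$ of them. The sets bonded to it have a conflict graph with maximum degree at most $u$ and independence number at most $C$. It therefore has at most $C(u+1)\le2Cu$ bonds. Deleting it lowers $\mathcal E$ by at least
$$\Pi u-2Cu(\omega_C+1)\ge1+2Cu+u,$$
which covers the sets, bonds and conflicts removed. By induction, it suffices to prove (7) without conflicts.

Call a ball of type $b$ *full* if equality holds in the weight bound of (F1). It is then bonded to exactly one point of each color in $b(\mathbb B)$. Call a point *rooted* if it is bonded to a ball whose root color is the point's color. That ball is unique by (F2). Call the point *complete* if that ball is full. Regrouping (4) gives
$$\mathcal E\ge20C^2\,\#\{\text{non-full balls}\}+\#\{\text{unrooted points}\}\ge\#\{\text{incomplete points}\}.\tag{22}$$

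A full ball differs from the union of its bonded points in measure at most $5C^2$. For two full balls, let $D$ be the set of colors of the points bonded to both. The two unions overlap in $\omega_D\pm2C^2$, so the balls overlap in $\omega_D\pm12C^2$. As they do not conflict, the separation of the weights forces $D$ to be compatible.

For a complete point $z$ whose ball has type $b$, let $z[w]$ be the point of color $b(w)$ bonded to that ball. If $z$ and $z'=z[w]$ are complete and $\sigma w\in\mathbb B$, then
$$z'[\sigma]=z[\sigma w].\tag{23}$$
This follows from the definition of a pattern if $z'=z$, and from compatibility otherwise.

Consider the map $z\mapsto z[\sigma]$, defined when both points are complete. By (23), its inverse is the corresponding map for $\sigma^{-1}$. Extend the map of each generator to a permutation of all the points. This defines an action of the free group.

If $z$ and all $z[w]$ are complete, then (23) gives $wz=z[w]$ by induction on word length, so $z$ passes. By (F2), an incomplete point equals some $z[w]$ for at most $C$ complete points $z$. So at most $(C+1)\mathcal E$ points fail. Proposition 1 then bounds the number of points by $(C+1)\mathcal E/\lambda$.

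There are no more full balls than points, and at most $\mathcal E$ other balls. Hence $\#\text{sets}\le(2C+3)\mathcal E/\lambda$. Since $\#\text{bonds}\le C\cdot\#\text{sets}$, this proves (7). ∎

### B. Proof of Lemma 2

*Step 1 (Polynomial Kernels).* Number the types $1,\dots,T$. Choose distinct rationals $w_a\in(\omega_a,\omega_a+1)$ and disjoint open intervals $I_a$ around them within these ranges. Let $\bar w=\max_a\omega_a+1$. We choose finitely many non-zero coefficients $\alpha_{aj}$, $j\ge2$, and set
$$\kappa_{aa'}(x)=\sum_j\alpha_{aj}\alpha_{a'j}x^j,\qquad P_a(z)=\sum_j\frac{\alpha_{aj}w_a^{1+j/2}}{\sqrt{j!}}z^j.$$
First put $\alpha_{a2}=\alpha_0>0$ for all $a$, where $3\alpha_0^2\bar w^3<\zeta/2$.

Next give each unordered pair of distinct types its own residue class of degrees $j>2T+2$ modulo $T^2$. Since $U_{aa'}$ vanishes near zero, Weierstrass approximation in the variable $x^{T^2}$ gives a rational polynomial $\sum_ju_jx^j$, with degrees in that class, such that
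$$\Big|\sum_ju_jx^j-\frac{U_{aa'}(x)}{2x}\Big|\le\tfrac12\alpha_0^2x^2\qquad(0<x\le\bar w).$$
In these degrees set $\alpha_{aj}=1$ and $\alpha_{a'j}=u_j$.

Finally, give type $a$ the private degree $2a+2$ and a private even degree above all the pair degrees. With large positive coefficients in these two degrees, $P_a(z)>0$ for $z\ne0$, and $2x\kappa_{aa}(x)>\Pi+1$ for $x\ge1$. Increase the top coefficients until $w_a\kappa_{aa}(w_a)=E_0+e_a$ for a common $E_0>0$.

On $[0,\bar w]$ we now have
$$|2x\kappa_{aa'}(x)-U_{aa'}(x)|<\zeta/2\quad(a\ne a'),\qquad\kappa_{aa'}(x)\ge\tfrac12\alpha_0^2x^2\quad\text{off bonds}.\tag{24}$$

*Step 2 (The Function $g$).* Let $Z$ be standard normal. Obtain $\widetilde P_a$ from $P_a$ by replacing each $z^j$ with the monic Hermite polynomial of degree $j$. Then $\mathbb E\widetilde P_a(z+Z)=P_a(z)$. For $\eta\in(0,1)$, the function $\phi_a=[1-\eta\widetilde P_a]^+$ is continuous and compactly supported.

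The function $\mathbb E\min\{\widetilde P_a(z+Z),1/\eta\}$ increases to $P_a(z)$, locally uniformly, as $\eta\downarrow0$. For large $|z|$ it exceeds $\frac12$, uniformly in $\eta$. Hence, for any fixed $z_0>0$ and small $\eta$,
$$\sup_{|z|\ge z_0}\mathbb E\phi_a(z+Z)<1\le\mathbb E\phi_a(Z)\le\sup\phi_a\le1+O(\eta).\tag{25}$$
Define
$$z_a(\nu)=\frac{\nu-\Lambda w_a}{\sqrt{\Lambda w_a}},\qquad g_a(v)=\frac{\phi_a(z_a(v))}{\Lambda w_a},\qquad F_a(\nu)=\nu\,\mathbb Eg_a(N_\nu).$$
As $\Lambda\to\infty$, we have $F_a(\nu)-\mathbb E\phi_a(z_a(\nu)+Z)\to0$ uniformly in $\nu\ge0$. This follows from the central limit theorem for bounded $z_a$, and from Chebyshev's inequality for large $|z_a|$. Since the $w_a$ are distinct, at most one $F_a$ is non-negligible at any $\nu$.

For small $\eta$ and large $\Lambda$, the map
$$\beta_a\longmapsto\min_{|z_a(\nu)|\le1}\frac{1-\sum_{a'\ne a}\beta_{a'}F_{a'}(\nu)}{F_a(\nu)}$$
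is therefore a contraction of $[0,2]^T$. Its fixed point is computable, and we set $g=\sum_a\beta_ag_a$. Then $F(0,\cdot)$ has maximum exactly $1$ on each interval $|z_a|\le1$.

From now on, $o(1)$ refers to $\Lambda\to\infty$ followed by $\eta\to0$. By (25), $\lim_\Lambda\beta_a\le1$ and $\beta_a=1+o(1)$. Also by (25), $F(0,\cdot)\le1$ everywhere, and every maximizer has $z_a=o(1)$ for some $a$.

At a maximizer, differentiating $\nu G(\nu)$ gives $G'(\nu)=-1/\nu^2$. The central limit theorem gives $\nu(\mathbb E\sqrt{g(N_\nu)})^2=1+o(1)$ there.

*Step 3 (Covariances).* The Poisson covariance identity [16, Ch. 18] reads
$$K(\nu,\nu',\mu)=\sum_{j\ge1}\hat g_j(\nu)\hat g_j(\nu')\Big(\frac{\mu}{\sqrt{\nu\nu'}}\Big)^j,\qquad\hat g_j(\nu)=\frac{G^{(j)}(\nu)\,\nu^{j/2}}{\sqrt{j!}}.\tag{26}$$
Here $\hat g_j(\nu)$ is the $j$-th coefficient of $g$ in the orthonormal Charlier polynomials for $N_\nu$.

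Fix $\eta$, and let $\Lambda\to\infty$ with $z_a(\nu)\to z$. The bounded variable $\Lambda g(N_\nu)$ converges in law, jointly with $(N_\nu-\nu)/\sqrt\nu$, to $(\lim\beta_a)\phi_a(z+Z)/w_a$. The rescaled Charlier polynomials converge to the Hermite polynomials. So each coefficient converges, and so does the variance. Together these give convergence of the coefficient sequence in $\ell^2$.

As $\eta,z\to0$, we have $(1-\phi_a(z+Z))/\eta\to\widetilde P_a(Z)$ in $L^2$. At maximizers of type $a$, therefore,
$$\frac\Lambda\eta\big(\hat g_j(\nu)\big)_{j\ge1}=-\big(\alpha_{aj}w_a^{j/2}\big)_{j\ge1}+o(1)\quad\text{in }\ell^2.$$
Evaluate the term $j=1$ of (26) exactly, and apply Cauchy–Schwarz to the error in the other terms. For maximizers $\nu,\nu'$ of types $a,a'$, uniformly in $\mu=\Lambda x\le\min\{\nu,\nu'\}$, this gives
$$\frac{\Lambda^2}{\eta^2}K(\nu,\nu',\mu)=\frac{\Lambda^3}{\eta^2\nu^2\nu'^2}\,x+\kappa_{aa'}(x)+o(1)\,x^2.$$
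The coefficient of $x$ is positive and $o(1)$. Set $\xi=\eta^2/\Lambda$. By Step 1, (P3) and (P4) hold at all maximizers. Off bonds we have the stronger inequality $K/\mu>0$, with $K/\mu$ extended continuously to $\mu=0$.

*Step 4 (Offsets).* By construction, $g(v)\le(1+o(1))/(v+1)$ and $\max g=O(1/\Lambda)$. Suppose $F(h,\nu)\ge1$ with $h\ge1$. Then $\nu\ge1/\max g$ is large.

Let $\widetilde G(\nu)=\mathbb Eg(h-1+N_\nu)$, so that $\widetilde G(\nu)+\widetilde G'(\nu)=F(h,\nu)/\nu$. Apply (26) to the variance of $g(h-1+N_{\nu'})$ and keep the term $j=2$. For $\nu'\ge\nu$, this gives
$$|\widetilde G''(\nu')|\le\frac{\sqrt2}{\nu'}\sqrt{\mathbb Eg(h-1+N_{\nu'})^2}\le\frac{\sqrt2+o(1)}{\nu^2}.$$
By Taylor's theorem,
$$F(h-1,\nu+1)\ge(\nu+1)\Big(\frac{F(h,\nu)}\nu-\frac3{4\nu^2}\Big)>F(h,\nu).$$
Iterating gives $F(0,\nu+h)>1$, a contradiction. So $F(h,\nu)<1$ for all $h\ge1$.

*Step 5 (Computability).* The function $F$ vanishes for large $h$, and is below $\frac12$ for $\nu$ beyond a computable bound. By compactness, the strict inequalities proved at maximizers extend to all efficient $\nu$ once $\delta$ is small. Thus suitable rational triples $(\eta,\Lambda,\delta)$ exist.

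A triple is certified by the bounds that make the map in Step 2 a contraction, by $g<1$, by $F(0,\nu)<1-\delta$ whenever all $|z_a(\nu)|\ge1$, and by the strict inequalities and interval inclusions in (P1)–(P4), with $K/\mu>0$ in place of $K\ge0$. The remaining assertions of (P1) then follow from the fixed-point equation.

Each condition says that a compact box is covered by sets defined by strict inequalities between computable continuous functions. When true, this can be verified in finite time. A dovetailed search over rational triples therefore terminates. ∎

## References

[1] J. Scarlett and V. Cevher, "Converse bounds for noisy group testing with arbitrary measurement matrices," *IEEE ISIT*, 2016.

[2] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," arXiv:1902.06002.

[3] M. B. Malyutov, "The separating property of random matrices," *Math. Notes*, vol. 23, 1978.

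[4] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *Combin. Probab. Comput.*, vol. 30, 2021.

[5] J. Chen and J. Scarlett, "Exact thresholds for noisy non-adaptive group testing," arXiv:2401.04884.

[6] A. Coja-Oghlan, M. Hahn-Klimroth, L. Hintze, D. Kaaser, L. Krieg, M. Rolvien, and O. Scheftelowitsch, "Noisy group testing via spatial coupling," arXiv:2402.02895.

[7] X. Cheng, S. Jaggi, and Q. Zhou, "Generalized group testing," arXiv:2102.10256.

[8] R. van der Hofstad, N. Müller, and C. Riddlesden, "An information-theoretic analysis of threshold group testing," arXiv:2606.11353.

[9] T.-K. Tran, D. McMorrow, and J. Scarlett, "Group testing with selectable thresholds," arXiv:2607.14448.

[10] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," arXiv:1601.06101.

[11] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

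[12] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[13] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[14] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
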